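\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand\bN{\mathbf N}
\newcommand\cC{\mathcal C}
\newcommand\CC{\mathbb C}
\newcommand\EE{\mathbb E}
\newcommand\RR{\mathbb R}
\newcommand\TT{\mathbb T}
\newcommand\ZZ{\mathbb Z}

\title[Error Estimates for Ergodic Mean Field Control]{Elementary Error Estimates for the Neural Network Solution of Ergodic Mean Field Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give short, self-contained proofs of the two estimates which make up Carmona and Lauri\`ere's convergence analysis of a neural network scheme for ergodic mean field control. Both proofs start from the Fourier series of the activation function.

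For the approximation error, one identity expresses a network as a sum of dilates of a smoothed minimizer. With $n$ hidden units in dimension $d$, and $\cC^{K+1}$ regularity, we obtain the rate $n^{-2K/(d+1)}$ in place of $n^{-K/(3d)}$.

For the estimation error, we expand the sampled integrands in exponentials and use a single moment of a sum of independent variables. This yields the Monte Carlo rate, uniformly in $n$, without symmetrization, contraction inequalities or chaining.
\end{abstract}

\maketitle

\section{Introduction}

This note simplifies the convergence analysis of the machine learning method for ergodic Mean Field Control (MFC) introduced by Carmona and Lauri\`ere \cite{CL}. The method represents the logarithm of the invariant density by a neural network with periodic activation, and minimizes a Monte Carlo version of the cost. The main result of \cite{CL} has two parts: a bound on the \emph{approximation error} \cite[Theorem 6]{CL}, and a bound on the \emph{estimation error} \cite[Theorem 11]{CL}. We prove both, the first with a better exponent.

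In \cite{CL}, the first bound is deduced from two theorems of Mhaskar and Micchelli \cite{MM} and a multivariate Jackson theorem \cite{Schultz}. The second is obtained from two symmetrizations, Maurer's vector contraction inequality \cite{Maurer}, Talagrand's scalar one \cite{LT}, and Khintchine's inequality. We know of no other published proof of these statements. The second argument can be shortened with the calculus of Rademacher complexities \cite{BM}, which itself rests on symmetrization and contraction. For the closely related Rayleigh quotient, Lu and Lu \cite{LuLu} use Rademacher complexities and Dudley's entropy integral, and get a constant which grows with the width of the network.

None of these results is needed here. Our tools are Taylor's formula, basic facts about Fourier expansions, and the Cauchy--Schwarz and Jensen inequalities. Two observations make this possible.

The first concerns the device of Mhaskar and Micchelli, who recover $e^{it}$ approximately by averaging translates of the activation (see also \cite[Section 2.2]{MP}). We keep this device, but we sum over the frequencies of the target trigonometric polynomial $T$ \emph{before} estimating anything. The error is then exactly a combination of the dilates $T(rx)$. Its value and its gradient are bounded at once, and the Fourier coefficients of $T$ never have to be estimated.

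The second is that the sampled integrands are built from the network and its gradient by sums, products and exponentials. These operations preserve absolutely convergent sums of the functions $e^{i\xi\cdot x}$. So the nonlinearity can be handled deterministically, and probability is needed only for pure exponentials. The weighted algebra we use is of the classical Wiener--Beurling type. Its norm is a spectral Barron norm \cite{Barron}, whose multiplicative property is used in PDE theory, see e.g.\ \cite{CHYZ}. Our probabilistic estimate is a variant of results of Neumann and Rei{\ss} \cite[Theorem 4.1]{NR} and of Song, Ko and Hong \cite[Section 4.2]{SKH}. They treat logarithmic weights. We can afford a power weight, for which a few lines suffice.

Section~\ref{se:setting} recalls the control problem and fixes the notation. Section~\ref{se:estimates} contains the two estimates (Theorems~\ref{th:approx} and~\ref{th:estim}) and their complete proofs. We state explicitly two hypotheses which \cite{CL} invokes only within its proofs. Section~\ref{se:examples}, on which nothing else depends, shows that neither can be omitted.

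\section{Ergodic Mean Field Control}
\label{se:setting}

\subsection{The Cost Functional}
Let $\TT^d=(\RR/2\pi\ZZ)^d$. Integrals without a specified domain are over $[0,2\pi]^d$, with Lebesgue measure normalized to have mass one. The norm $\|g\|_{\cC^K}$ is the largest of the sup norms of the partial derivatives of $g$ of order at most $K$.

In the model of \cite[Section 2.3]{CL}, the state solves $dX_t=(b_0\alpha_t+\nabla\tilde b(X_t))dt+dW_t$, and the running cost is $\frac12|\alpha|^2+\int\tilde f(x,y)\mu(dy)$, where $\mu$ is the law of the state. The feedback control $b_0^{-1}(\frac12\nabla h-\nabla\tilde b)$ produces an invariant density proportional to $e^h$. Its ergodic cost is
\begin{equation}
\label{fo:J}
\widetilde J(h)=\frac{A(h)}{Z(h)^2},\qquad
A(h)=\iint\check f(x,y,\nabla h(x))\,e^{h(x)+h(y)}\,dx\,dy,\qquad
Z(h)=\int e^{h(z)}dz,
\end{equation}
where
\[
\check f(x,y,q)=\frac1{2b_0^2}\Bigl|\frac q2-\nabla\tilde b(x)\Bigr|^2+\tilde f(x,y).
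\]
As in \cite{CL}, both estimates are statements about the functional \eqref{fo:J}.

\vskip 6pt\noindent
\textbf{Assumption:} $b_0\ne0$, and $\nabla\tilde b$ and $\tilde f$ are bounded and measurable.
\vskip 6pt\noindent
This is weaker than the Lipschitz assumption of \cite{CL}. We call $d$, $b_0$, $\tilde b$ and $\tilde f$ the \emph{data}.

\subsection{Networks and Empirical Costs}
The activation $\sigma:\RR\to\RR$ is $2\pi$-periodic and of class $\cC^1$, with Fourier series $\sigma(t)=\sum_{r\in\ZZ}\hat\sigma(r)e^{irt}$. Let $\bN_n$ be the set of networks
\begin{equation}
\label{fo:network}
\varphi(x)=\sum_{j=1}^n w_j\,\sigma(u_j\cdot x+\beta_j),\qquad w_j,\beta_j\in\RR,\quad u_j\in\RR^d.
\end{equation}
We omit the output bias, since additive constants do not affect the costs. Let $\bN_n^{\rm per}$ consist of those $\varphi\in\bN_n$ which are functions on $\TT^d$, as is the case when all the $u_j$ lie in $\ZZ^d$. For $\gamma=(\gamma_1,\gamma_2)\in(0,\infty)^2$, let $\bN^\gamma$ be the set of networks \eqref{fo:network}, of any width and periodic or not, with
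\[
\sum_j|w_j|\le\gamma_1,\qquad\max_j\|(u_j,\beta_j)\|_2\le\gamma_2.
\]
Finally, let $S=((x_\ell,y_\ell)_{\ell\le L},(z_q)_{q\le Q})$ be a sample of independent uniform points of $[0,2\pi]^d$. The empirical cost is $\widehat J_S=\widehat A/\widehat Z^2$, where
\[
\widehat A(h)=\frac1L\sum_{\ell=1}^L\check f(x_\ell,y_\ell,\nabla h(x_\ell))\,e^{h(x_\ell)+h(y_\ell)},\qquad
\widehat Z(h)=\frac1Q\sum_{q=1}^Qe^{h(z_q)}.
\]

\section{The Error Estimates}
\label{se:estimates}

\subsection{Approximation Error}
We begin with the price of restricting the minimization to networks.

\begin{theorem}
\label{th:approx}
Let $K\ge1$ be an integer, let $\sigma\in\cC^{K+1}(\TT)$ satisfy $\hat\sigma(1)\neq0$, and let $h^\star$ minimize $\widetilde J$ over $\cC^{K+1}(\TT^d)$. Then, for $n\ge2^{d+1}$,
\[
\widetilde J(h^\star)\le\inf_{\varphi\in\bN^{\rm per}_n}\widetilde J(\varphi)\le\widetilde J(h^\star)+C\,n^{-2K/(d+1)},
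\]
where $C$ depends only on the data, $K$, $\hat\sigma(1)$, $\|\sigma\|_{\cC^{K+1}}$ and $\|h^\star\|_{\cC^{K+1}}$. In particular, the upper bound also holds for the infimum over $\bN_n$.
\end{theorem}

\begin{proof}
The lower bound follows from $\bN_n^{\rm per}\subset\cC^{K+1}(\TT^d)$. For the upper bound, set $N=\lfloor n^{1/(d+1)}\rfloor\ge2$. The constant $C$ may change from line to line.

\vskip 4pt\noindent
\emph{Step 1: smoothing.} This step is the classical one. Fix a smooth, real, even function $\chi$, supported in $(-\frac12,\frac12)^d$ and equal to $1$ near $0$. Write $\chi(\xi)=\int_{\RR^d}\rho(y)e^{-i\xi\cdot y}dy$. Then $\rho$ is a real Schwartz function with integral $1$, and all its moments of positive order vanish. The function
\[
T(x)=\int_{\RR^d}h^\star(x-y/N)\rho(y)\,dy=\sum_{k\in\ZZ^d}c_ke^{ik\cdot x},\qquad c_k=\chi(k/N)\,\widehat{h^\star}(k),
\]
is a real trigonometric polynomial with at most $N^d$ terms. Expand $h^\star(x-y/N)$ and $\nabla h^\star(x-y/N)$ about $x$ to order $K-1$. The terms of positive degree in $y$ integrate to zero against $\rho$, and the remainders are at most $C|y|^KN^{-K}$. Hence
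\begin{equation}
\label{fo:T}
\|T-h^\star\|_{\cC^1}\le CN^{-K},\qquad\text{and so}\qquad\|T\|_{\cC^1}\le C.
\end{equation}

\vskip 4pt\noindent
\emph{Step 2: the network.} Let $t_j=2\pi j/N$. Summing over the $N$-th roots of unity gives
\[
\frac1N\sum_{j=1}^Ne^{-it_j}\sigma(t+t_j)=\sum_{r\in1+N\ZZ}\hat\sigma(r)e^{irt}.
\]
Take $t=k\cdot x$, multiply by $c_k/\hat\sigma(1)$, sum over $k$, and take real parts:
\begin{equation}
\label{fo:dilates}
\varphi(x):=\sum_k\sum_{j=1}^N\operatorname{Re}\Bigl(\frac{c_ke^{-it_j}}{N\hat\sigma(1)}\Bigr)\sigma(k\cdot x+t_j)
=\sum_{r\in1+N\ZZ}\operatorname{Re}\Bigl(\frac{\hat\sigma(r)}{\hat\sigma(1)}\Bigr)\,T(rx).
\end{equation}
The first sum has at most $N^{d+1}\le n$ nonzero terms, so $\varphi\in\bN_n^{\rm per}$. In the second, the term $r=1$ is $T$. The other indices are $r=1+sN$ with $s\ne0$. They satisfy $|r|\ge|s|N/2$ and $\|T(r\,\cdot)\|_{\cC^1}\le|r|\,\|T\|_{\cC^1}$. By Cauchy--Schwarz and Parseval,
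\[
\|\varphi-T\|_{\cC^1}\le C\sum_{\substack{r\in1+N\ZZ\\ r\ne1}}|r\hat\sigma(r)|
\le C\|\sigma^{(K+1)}\|_{L^2}\Bigl(\sum_{s\ne0}(|s|N/2)^{-2K}\Bigr)^{1/2}\le CN^{-K}.
\]
Together with \eqref{fo:T}, this shows that $v=\varphi-h^\star$ satisfies $\epsilon:=\|v\|_{\cC^1}\le CN^{-K}$.

\vskip 4pt\noindent
\emph{Step 3: the cost.} As usual in Ritz methods, the error at a minimum is quadratic. For $|t|\le1$ we have $\|h^\star+tv\|_{\cC^1}\le C$, and thus $Z(h^\star+tv)\ge1/C$. Each differentiation in $t$ of $A(h^\star+tv)$ or $Z(h^\star+tv)$ puts under the integral a factor $v$ or a first derivative of $v$. Their derivatives of order $l=0,1,2$ are therefore bounded by $C\epsilon^l$. It follows that $G(t)=\widetilde J(h^\star+tv)$ satisfies $|G''|\le C\epsilon^2$ on $[-1,1]$. Since $v\in\cC^{K+1}(\TT^d)$, minimality gives $G'(0)=0$, and
\[
\widetilde J(\varphi)-\widetilde J(h^\star)=G(1)-G(0)\le CN^{-2K}\le Cn^{-2K/(d+1)}.\qedhere
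\]
\end{proof}

\begin{remark}
As $2K/(d+1)\ge K/d$, the exponent is at least three times that of \cite[Theorem 6]{CL}. For $K=1$, we obtain in particular the rate $n^{-1/d}$ stated in \cite[Corollary 8]{CL}, whenever a $\cC^2$ minimizer exists.
\end{remark}

\subsection{Estimation Error}
For $\xi\in\RR^m$, let $e_\xi(x)=e^{i\xi\cdot x}$ and $\omega(\xi)=(1+|\xi|_\infty)^{1/4}$. For $g:\RR^m\to\CC$, define
\[
\|g\|_\omega=\inf\Bigl\{\sum_j|c_j|\,\omega(\xi_j)\;:\;g=\sum_jc_je_{\xi_j}\Bigr\}\in[0,\infty],
\]
where the sums are countable and absolutely convergent. Representations can be added and multiplied term by term, and $1\le\omega(\xi+\eta)\le\omega(\xi)\omega(\eta)$. Thus $\|\cdot\|_\omega$ is countably subadditive, and
\begin{equation}
\label{fo:algebra}
\|g\|_\infty\le\|g\|_\omega,\qquad\|gh\|_\omega\le\|g\|_\omega\|h\|_\omega,\qquad\|e^g\|_\omega\le e^{\|g\|_\omega}.
\end{equation}
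Viewing a function of $x$ as a function of $(x,y)$ does not increase its norm. All the probability we need is in the next statement, which does not involve networks.

\begin{proposition}
\label{pr:sampling}
Let $X_1,\dots,X_L$ be i.i.d.\ points of $[0,2\pi]^m$, and write $D(g)=\frac1L\sum_\ell g(X_\ell)-\EE g(X_1)$. For each bounded measurable function $a$ on $[0,2\pi]^m$, there is a random variable $M(a)$ such that
\[
|D(ag)|\le M(a)\|g\|_\omega\quad\text{whenever }\|g\|_\omega<\infty,\qquad\text{and}\qquad\EE M(a)\le\frac{C_m\|a\|_\infty}{\sqrt L}.
\]
One can take $C_m=e^{2\pi}(4m+8)(2m)^{1/4}$.
\end{proposition}

\begin{proof}
Let $p=4m+8$. For bounded measurable $g$, expand $\EE|D(g)|^p$ into $L^p$ products of the centered variables $g(X_\ell)-\EE g(X_1)$ and their conjugates. A product has mean zero if some index occurs in it exactly once. The remaining products involve at most $p/2$ distinct indices, so there are at most $L^{p/2}(p/2)^p$ of them. Each is bounded by $(2\|g\|_\infty)^p$, and therefore
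\begin{equation}
\label{fo:moment}
\EE|D(g)|^p\le\bigl(p\|g\|_\infty/\sqrt L\bigr)^p.
\end{equation}

We first treat frequencies in the lattice $\Lambda=m^{-1}\ZZ^m$. At most $(2mj)^m$ of its points satisfy $j-1\le|k|_\infty<j$, so $\sum_{k\in\Lambda}\omega(k)^{-p}\le(2m)^m\sum_{j\ge1}j^{-2}\le(2m)^{p/4}$. Set
\[
R(a)=\Bigl(\sum_{k\in\Lambda}\omega(k)^{-p}|D(ae_k)|^p\Bigr)^{1/p}.
\]
Then $|D(ae_k)|\le\omega(k)R(a)$ for all $k\in\Lambda$. By Jensen's inequality and \eqref{fo:moment}, $\EE R(a)\le p(2m)^{1/4}\|a\|_\infty/\sqrt L$.

Given $\xi\in\RR^m$, round its coordinates toward zero to get $k\in\Lambda$ with $|\xi-k|_\infty\le1/m$ and $\omega(k)\le\omega(\xi)$. Expanding $e_{\xi-k}$ in its power series, with multi-indices $\kappa$, we find
\[
|D(ae_\xi)|\le\sum_\kappa\frac{|D(x^\kappa ae_k)|}{m^{|\kappa|}\kappa!}\le\omega(\xi)M(a),\qquad\text{where}\quad M(a):=\sum_\kappa\frac{R(x^\kappa a)}{m^{|\kappa|}\kappa!}.
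\]
Summing over the terms of a representation of $g$ gives the first claim. The second follows from $\|x^\kappa a\|_\infty\le(2\pi)^{|\kappa|}\|a\|_\infty$ and $\sum_\kappa(2\pi/m)^{|\kappa|}/\kappa!=e^{2\pi}$.
\end{proof}

\begin{theorem}
\label{th:estim}
Assume that $\sigma'$ is Lipschitz. For all $L,Q\ge1$,
\[
\EE\sup_{\varphi\in\bN^\gamma}\bigl|\widetilde J(\varphi)-\widehat J_S(\varphi)\bigr|\le C\Bigl(\frac1{\sqrt L}+\frac1{\sqrt Q}\Bigr),
\]
where $C$ depends only on the data, $\sigma$, $\gamma_1$ and $\gamma_2$.
\end{theorem}

\begin{proof}
A network $\varphi\in\bN^\gamma$ has the representation $\varphi=\sum_{j,r}w_j\hat\sigma(r)e^{ir\beta_j}e_{ru_j}$. From it and its termwise derivatives, we get for $1\le l\le d$
\[
\|\varphi\|_\omega,\ \|\partial_l\varphi\|_\omega\ \le\ B:=\gamma_1\sum_{r\in\ZZ}(1+\gamma_2|r|)^{5/4}|\hat\sigma(r)|.
\]
The constant $B$ is finite because $\sum_{r\ne0}|r|^{5/4}|\hat\sigma(r)|\le\|\sigma''\|_{L^2}(\sum_{r\ne0}|r|^{-3/2})^{1/2}$.

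Expanding the square in $\check f$, we write the integrand of $A(\varphi)$ as $\sum_{l=0}^{d+1}a_lg_l$. Here the $a_l(x,y)$ are bounded functions which depend only on the data, and $g_0,\dots,g_{d+1}$ are the products of $e^{\varphi(x)+\varphi(y)}$ with
\[
1,\quad\partial_1\varphi(x),\ \dots,\ \partial_d\varphi(x),\quad|\nabla\varphi(x)|^2.
\]
By \eqref{fo:algebra}, $\|g_l\|_\omega\le B':=(1+dB^2)e^{2B}$ and $\|e^\varphi\|_\omega\le e^B$. Let $M$ and $M'$ be given by Proposition~\ref{pr:sampling} for the samples $(x_\ell,y_\ell)_{\ell\le L}$ and $(z_q)_{q\le Q}$ respectively. Dropping the argument $\varphi$, we have
\[
|A-\widehat A|\le B'\sum_lM(a_l),\qquad|Z-\widehat Z|\le e^BM'(1).
\]
Moreover $|A|\le B'\sum_l\|a_l\|_\infty$ and $Z,\widehat Z\ge e^{-B}$, so
\[
\Bigl|\frac A{Z^2}-\frac{\widehat A}{\widehat Z^2}\Bigr|\le e^{2B}|A-\widehat A|+2e^{3B}|A|\,|Z-\widehat Z|\le C\Bigl(\sum_lM(a_l)+M'(1)\Bigr).
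\]
The right hand side does not depend on $\varphi$, and its expectation is at most $C(L^{-1/2}+Q^{-1/2})$.
\end{proof}

\begin{remark}
The class $\bN^\gamma$ is the union over all widths of the classes in \cite[Theorem 11]{CL}. For fixed $\sigma$, $\gamma$, $b_0$ and fixed bounds on $\nabla\tilde b$ and $\tilde f$, the constant $C$ above grows only polynomially with $d$.
\end{remark}

\section{Two Examples on the Hypotheses}
\label{se:examples}

The proof of \cite[Theorem 6]{CL} regards networks as elements of $\cC^{K+1}(\TT^d)$, and the proof of \cite[Theorem 11]{CL} uses that $\sigma'$ is Lipschitz. This is why these conditions appear in our statements. The following examples, both with $d=1$ and $\tilde b=0$, show that the statements would be false without them.

\vskip 6pt\noindent
\textbf{Example 1: the lower bound of Theorem~\ref{th:approx} fails for nonperiodic networks.}
Take $\sigma=\sin$, $b_0=1$ and $\tilde f(x,y)=\frac18\cos^2x-\frac14\sin x$. For $h\in\cC^1([0,2\pi])$, integration by parts gives
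\[
Z(h)\widetilde J(h)=\frac18\int(h'(x)-\cos x)^2e^{h(x)}dx+\frac{e^{h(2\pi)}-e^{h(0)}}{8\pi}.
\]
So $h^\star=\sin$ is a minimizer among periodic functions, with cost $0$. For the network $h(x)=\sin x+\epsilon\sin\frac{x+\pi}2$, the right hand side is $O(\epsilon^2)-\frac{\sinh\epsilon}{4\pi}$, which is negative for small $\epsilon>0$.

\vskip 6pt\noindent
\textbf{Example 2: Theorem~\ref{th:estim} fails for some $\sigma$ of class $\cC^1$.}
Take $\tilde f=0$ and $b_0^2=1/8$, so that $\check f=q^2$, and take $\gamma_1=\gamma_2=2$. Let
\[
\sigma(t)=\sum_{j\ge0}2^{-j}\lambda_j^{-1}\sin(\lambda_jt),
\]
where $\lambda_0=1$ and each $\lambda_j$ is an even multiple of $\lambda_{j-1}$, to be chosen recursively. Then $\sigma\in\cC^1(\TT)$ and $\hat\sigma(1)\ne0$. Fix $j\ge1$ and $\lambda_0,\dots,\lambda_{j-1}$, and let $L=Q=64^j$. For $u\in[\frac12,1]$, consider
\[
\varphi_u(x)=\sigma(ux)-\sigma(ux+\pi/\lambda_j)\in\bN^\gamma.
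\]
The terms of index greater than $j$ cancel, whatever the later choices. As $\lambda_j\to\infty$, we have $\varphi_u=o(1)$ and $\varphi_u'(x)=2^{1-j}u\cos(\lambda_jux)+o(1)$, uniformly in $u$ and $x$. Consequently
\[
\widehat J_S(\varphi_u)-\widetilde J(\varphi_u)=4^{1-j}u^2\Bigl(P_S(\lambda_ju)-\frac12\Bigr)+o(1),\qquad P_S(t)=\frac1L\sum_{\ell=1}^L\cos^2(tx_\ell).
\]
For each fixed $S$, the finite trigonometric sum $P_S$ is almost periodic in the sense of Bohr \cite[Chapter VI]{Katznelson}, and $P_S(0)=1$. It therefore exceeds $3/4$ somewhere in every sufficiently long interval, and in particular in $[\lambda_j/2,\lambda_j]$ for large $\lambda_j$. Thus
\[
\liminf_{\lambda_j\to\infty}\ \sup_u|\widehat J_S(\varphi_u)-\widetilde J(\varphi_u)|\ge4^{-j-1}.
\]
By Fatou's lemma, we can choose $\lambda_j$ so that this supremum has expectation at least $4^{-j-2}$. Since $L^{-1/2}+Q^{-1/2}=2\cdot8^{-j}$, no constant $C$ works for all $j$.

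\section{Conclusion}

Both error estimates of \cite{CL} follow directly from the Fourier expansion of the activation: the approximation bound through the identity \eqref{fo:dilates}, and the estimation bound through the inequalities \eqref{fo:algebra} and \eqref{fo:moment}. Like the original results, they concern the cost being minimized, and say nothing about the convergence of stochastic gradient descent to a minimizer. The constant of Theorem~\ref{th:estim} also depends on $\gamma$, which has to grow with $n$ if $\bN^\gamma$ is to contain the networks \eqref{fo:dilates}. Any bound on the total error obtained from the two theorems must account for this dependence.

\end{document}
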